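\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\so}{\sigma^{\circ}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\newcommand{\bU}{\mathbf U}
\newcommand{\bS}{\mathbf S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{The exact asymptotic risk of estimating the history\\ of a random recursive tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of recovering the arrival order of the vertices of a uniform or preferential attachment tree from its shape. For the weighted risks $R_\alpha$ of Briend, Giraud, Lugosi and Sulem, the optimal risk was known at best up to constant factors. We determine its first-order asymptotics, including the constant, for every $\alpha>0$ in both models. For $\alpha<2$ the constant is the value of an optimal transport problem for an explicit Markov chain. We also compute the constant of the Jordan ordering throughout the range where it was known to have the optimal order, and show that it is strictly larger than the optimal constant. For uniform attachment and $\alpha=1$, the ratio of the two lies between $1$ and $2.5$; the previous upper bound was $1170$.
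\end{abstract}

\section{Introduction}

A tree that grows one vertex at a time keeps traces of the order in which its vertices came. Network archaeology asks how much of this order can be read from the final shape. We study the question in two standard models. Start from the edge $\{1,2\}$ and, for $t=3,\dots,n$, join vertex $t$ to an earlier vertex. That vertex is chosen uniformly in the uniform random recursive tree ({\sc urrt}), and with probability proportional to its degree in the preferential attachment ({\sc pa}) tree. Call the resulting tree $T=T_n$.

An estimator is a possibly randomized bijection $\hs$ from the vertices to $[n]=\{1,\dots,n\}$. The only requirement is label invariance: relabelling the tree relabels the output in the same way, in distribution. Briend, Giraud, Lugosi and Sulem \cite{BGLS} introduced the risks
\[
R_\alpha(\hs)=\E\sum_{v=1}^n\frac{|\hs(v)-v|}{v^\alpha},\qquad R^*_\alpha=\min_{\hs}R_\alpha(\hs),\qquad\alpha>0 .
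\]
They analysed the Jordan ordering $\hs_J$, which sorts the vertices by the size of the largest component left by their removal, with ties broken at random. Their main result is that $R^*_\alpha\ge n^{2-\alpha}/70$ for large $n$, and that
\begin{equation}\label{eq:BGLS}
R_\alpha(\hs_J)=O(n^{2-\alpha})\quad\text{for $1\le\alpha<2$ ({\sc urrt}) and $1\le\alpha<3/2$ ({\sc pa}).}
\end{equation}
B\"aumler, Briend and Jorritsma \cite{BBJ} then found the order of $R^*_\alpha$ in the {\sc urrt} for all $\alpha$. These results do not say whether the normalized optimal risk converges, or whether the Jordan ordering is asymptotically optimal. Constants matter here: for $\alpha<1$, even a random permutation has a risk of the optimal order.

We determine $R^*_\alpha$ up to a factor $1+o(1)$ in all cases. The table summarises Theorems \ref{thm:urrt} and \ref{thm:pa}. Each constant is positive and finite, depends on the model, and is given by the formula indicated.

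\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
 & $0<\alpha<2$ & $\alpha=2$ & $\alpha>2$\\
\hline
{\sc urrt} & $R_\alpha^*\sim c_\alpha n^{2-\alpha}$, \eqref{eq:c1} & $R_2^*\sim c_2\log n$, \eqref{eq:c2} & $R_\alpha^*\to c_\alpha$, \eqref{eq:c3}\\
{\sc pa} & $R_\alpha^*\sim c_\alpha n^{2-\alpha}$, \eqref{eq:c1} & $R_2^*\sim c_2\log^3 n$, \eqref{eq:c4} & $R_\alpha^*\sim c_\alpha\log n$, \eqref{eq:c5}\\
\hline
\end{tabular}
\end{center}

The formulas are variational problems or expectations for explicit limit objects. We do not evaluate them in closed form, but they yield both strict comparisons and numerical bounds. Theorem \ref{thm:jordan} shows that, throughout the range of \eqref{eq:BGLS}, the ratio $R_\alpha(\hs_J)/R^*_\alpha$ converges to a limit strictly larger than $1$. For the {\sc urrt} with $\alpha=1$, Corollary \ref{cor:num} shows that this limit is less than $2.5$, where \cite{BGLS} gives $1170$.

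After discussing earlier work and fixing notation, we collect in Section \ref{sec:tools} the facts common to both models. Section \ref{sec:urrt} treats the {\sc urrt} and Section \ref{sec:pa} the {\sc pa} tree. The lemmas of Section \ref{sec:tools} are proved in the Appendix.

\subsection{Related work}

The closest papers are \cite{BGLS} and \cite{BBJ}. The latter obtains the orders $n^{2-\alpha}$, $\log n$ and $1$ in the {\sc urrt} by ranking each vertex by the product of its subtree size and that of its estimated parent, and it suggests using more ancestors. Products of this kind appear below as upper bounds on posterior probabilities.

In both models the posterior distribution is uniform over the admissible histories; see Young et al.\ \cite{Y} and Crane and Xu \cite{CX}. Cantwell, St-Onge and Young \cite{CSY} compute its marginals in polynomial time, building on Shah and Zaman \cite{SZ}. Sreedharan et al.\ \cite{SMGS} optimize partial orders under a different criterion. Our starting point is this Bayesian description; the contribution is the asymptotic evaluation of the Bayes risk.

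For large $\alpha$ the problem is close to root finding. In the {\sc pa} tree, a confidence set for the root with error probability $\eps$ needs at least a constant times $1/\eps$ vertices (Bubeck, Devroye and Lugosi \cite{BDL}), and $\eps^{-1+o(1)}$ vertices suffice (Contat et al.\ \cite{CCLLR}). This suggests the logarithmic growth that we find for $\alpha>2$.

The Markov chain of Section \ref{sec:tools} records the ancestral subtree sizes in the extended fringe limit of Aldous \cite{A}; see also Holmgren and Janson \cite{HJ}. In particular, Lemma \ref{lem:lln}(a) is known. Aldous and Janson \cite{AJ} obtain a similar chain by time reversal in another model. The decomposition into planted trees used in Appendix \ref{app:lln} appears in Curien et al.\ \cite{CDKM}.

\subsection{Notation}

Put $\theta=1$ for the {\sc urrt}, $\theta=1/2$ for the {\sc pa} tree, and $\gamma=1-\theta$. We write $(a)_k$ for the rising factorial, $\|\cdot\|_q$ for the $L^q$ norm, $\Rightarrow$ for convergence in law, and $H_n=\sum_{i\le n}i^{1-\alpha}$. Constants $C$ may change from line to line and may depend on fixed exponents.

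Delete the edge $\{1,2\}$ and root the two components at $1$ and $2$. Let $v_0=v,v_1,\dots,v_d\in\{1,2\}$ be the ancestors of $v$, where $d=d(v)$. Let $s_j=s_j(v)$ be the size of the subtree of $v_j$, with $s_j=n$ for $j>d$. Set
\[
x_j=s_j/n,\qquad \ba(v)=\big(\one_{\{j<d\}}/s_j\big)_{j\ge0}\in\ell^1,\qquad \bu(v)=s_0\,\ba(v).
\]
These quantities are not observed. Their observable versions $\hat s_j,\hat x_j$ are defined by rooting $T$ at a centroid, chosen at random if there are two. A side of an edge with fewer than $n/2$ vertices contains no centroid. Hence
\begin{equation}\label{eq:centroid}
x_m<1/2\ \text{ implies }\ \hat x_j=x_j\text{ for all }j\le m,\qquad\text{and always }\ \hat x_j\le2x_j .
\end{equation}

A \emph{history} of $T$ is a ranking whose first $t$ vertices form a connected set for every $t$. Given $T$, let $\ts$ be a uniform history, with probability and expectation $\PP_T,\E_T$, and put $p_v(i)=\PP_T\{\ts(v)=i\}$. Let $\so$ be uniform among the histories that begin with $1,2$. Both are drawn independently of any estimator, given $T$.

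In both models the probability of a recursive tree depends only on its shape. Relabelling $T$ by $\ts$ or $\so$ therefore preserves its law. So in the risk, and in similar expected sums over vertices, the arrival time $v$ may be replaced by $\ts(v)$ or by $\so(v)$. With $\so$, the summands may also involve the sizes $s_j(v)$. In particular,
\begin{equation}\label{eq:bayes}
R^*_\alpha=\E\min_\tau\sum_v\mathcal L_v(\tau(v)),\qquad \mathcal L_v(y)=\sum_ip_v(i)\frac{|y-i|}{i^\alpha},
\end{equation}
where $\tau$ ranges over permutations. This is an assignment problem, so by \cite{CSY} an estimator with risk exactly $R_\alpha^*$ can be computed with polynomially many arithmetic operations.

\section{Subtree sizes and the posterior distribution}\label{sec:tools}

Let $\bS=(S_j)_{j\ge0}$ be the increasing Markov chain on the positive integers with
\[
\PP\{S_0=k\}=\mu(k):=\frac{\theta}{(k-\gamma)(k+\theta)},\qquad
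\PP\{S_{j+1}>l\mid S_j=k\}=\prod_{i=k+1}^l\frac{i}{i+\theta}\quad(l\ge k).
\]
Let $\bU=(U_j)_{j\ge0}$ have $U_0=1$ and independent $\mathrm{Beta}(\theta,1)$ ratios $U_{j+1}/U_j$. With independent standard exponential variables $E_j$, independent of $\bS$ and $\bU$, define
\[
X=1-\exp\Big(-\sum_{j\ge0}\frac{E_j}{S_j}\Big),\qquad
X'=1-\exp\Big(-\sum_{j\ge1}\frac{E_j}{S_j}\Big),\qquad
G=\sum_{j\ge0}U_jE_j .
\]
The pair $(\bS,X)$ will describe the ancestral sizes and the rescaled arrival time of a typical vertex. The pair $(\bU,G)$ plays the same role when $1\ll s_0\ll n$.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] Given $S_0=k$, we have $X\sim\mathrm{Beta}(1+\theta,k)$ and $X'\sim\mathrm{Beta}(\theta,k+1)$. Moreover, $X$ is uniform on $[0,1]$ and $G\sim\mathrm{Gamma}(1+\theta)$.
\item[(b)] $\E[k/S_j\mid S_0=k]\le3\cdot2^{-j}$. Given $S_0=k\to\infty$, we have $(k/S_j)_j\Rightarrow\bU$ in $\ell^1$.
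\item[(c)] There are numbers $W_n(k)\geq 0$ with $n-2k-2\le W_n(k)\le n\one_{\{k<n\}}$ such that, for all $f\ge0$,
\[
\E\sum_{v:\,d(v)>m}f(s_0,\dots,s_m)=\E\big[f(S_0,\dots,S_m)W_n(S_m)\big].
\]
Consequently $\ba(V)\Rightarrow(1/S_j)_j$ in $\ell^1$ for a uniform vertex $V$.
\end{enumerate}
\end{lemma}

Put $\rho=1/4$ for the {\sc urrt} and $\rho=1/2$ for the {\sc pa} tree.

\begin{lemma}\label{lem:count}
For $0<a\le b\le c\le1$, we have $\PP\{x_0(v)\ge a\}\le C(va)^{-8}$ and
\begin{align*}
\|\#\{v:x_0\ge a\}\|_4&\le Ca^{-1},\\
\|\#\{v:x_0\ge a,\ x_1\in[b,2b)\}\|_4&\le Cb^{-1}(b/a)^\rho,\\
\|\#\{v:x_0\ge a,\ x_1\in[b,2b),\ x_2\in[c,2c)\}\|_4&\le Cc^{-1}(c/a)^\rho .
\end{align*}
\end{lemma}

In the {\sc pa} tree, $\xi_j=\lim_n\deg_{T_n}(j)/\sqrt n$ exists and is positive almost surely \cite{Mo}. In the next lemma, $t,b,\eps$ are deterministic sequences indexed by $n$. Measures converge weakly on $(0,L]\times\ell^1$, for each fixed $L$.

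\begin{lemma}\label{lem:lln}
The following limits hold in probability.
\begin{enumerate}
\item[(a)] For each $m$, the empirical law of $(s_0,\dots,s_m)$ tends to the law of $(S_0,\dots,S_m)$.
\item[(b)] In the {\sc urrt}, if $t\to\infty$ and $t/n\to0$, then
\[
\frac1t\sum_v\delta_{(1/(tx_0),\,\bu(v))}\to dz\otimes\mathrm{Law}(\bU).
\]
\item[(c)] In the {\sc pa} tree, if $b$, $\sqrt\eps/b$ and $b/(n\eps)$ tend to $0$, then
\[
\sqrt\eps\sum_{v:\,x_1\in[b,2b)}\delta_{(\sqrt{\eps/(x_0x_1)},\,\bu(v_1))}\to\frac{\log2}{2}\,dz\otimes\mathrm{Law}(\bU).
\]
\item[(d)] In the {\sc pa} tree, if $\eps\to0$, $n\eps\to\infty$ and $j$ is fixed, then
\[
\sqrt\eps\ \#\{\text{children $v$ of $j$ with }x_0(v)\ge\eps\}\to\xi_j/\sqrt\pi .
\]
\end{enumerate}
\end{lemma}

We turn to the posterior. A uniform history of any tree obeys two rules \cite{SZ,CSY}.
\begin{enumerate}
\item[(P1)] If $uv$ is an edge with $s$ vertices on the side of $v$, then $p_v(1)/p_u(1)=s/(n-s)$.
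\item[(P2)] Given the first $t-1\ge1$ vertices, a vertex $v$ adjacent to this set comes next with probability $s/(n-t+1)$, where $s$ is the size of the branch hanging from $v$.
\end{enumerate}
The next two lemmas hold for arbitrary deterministic trees with a distinguished edge $\{1,2\}$.

\begin{lemma}\label{lem:clock}
One can construct $\so$ from independent standard exponentials $(E'_v)$ so that, with $X_v=1-\exp(-\sum_{j<d}E'_{v_j}/s_j)$, we have $\max_v|\so(v)/n-X_v|\to0$ in probability. Moreover, if $v\ge3$, $s_0\to\infty$, $x_0\to0$ and $\bu(v)$ is bounded in $\ell^1$, then
\[
x_0\,\so(v)-\sum_{j<d}u_j(v)E'_{v_j}\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{lemma}\label{lem:early}
The first vertex of $\ts$ lies in the subtree of $v$ with probability at most $Cx_0x_1x_2$. For all $t\ge1$,
\[
\PP_T\{\ts(v)\le t\}\le C\prod_{j=0}^2\min(1,tx_j).
\]
\end{lemma}

\begin{lemma}\label{lem:limit}
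In both models, for fixed $v$ and $i$, the posterior probability $p_v(i)$ converges in probability to a limit $p_v^\infty(i)$. Almost surely, $p_v^\infty(1)>0$.
\end{lemma}

The proof shows that $p^\infty$ is obtained by applying (P1) and (P2) to the infinite tree, with branch sizes replaced by their limiting proportions.

\section{The uniform attachment model}\label{sec:urrt}

Call a random variable $Y$ \emph{admissible} if it is uniform on $[0,1]$ and the pair $(Y,\bS)$ is independent of $(E_j)$.

\begin{theorem}\label{thm:urrt}
In the {\sc urrt}, $R^*_\alpha\sim c_\alpha n^{2-\alpha}$ for $0<\alpha<2$, $R_2^*\sim c_2\log n$, and $R^*_\alpha\to c_\alpha$ for $\alpha>2$. The constants are positive and finite, and are given by
\begin{align}
c_\alpha&=\inf_{Y\text{ admissible}}\E\frac{|Y-X|}{X^\alpha}&&(\alpha<2),\label{eq:c1}\\
c_2&=\inf\Big\{\E\frac{|y(\bU)-G|}{G^2}:\ y>0\text{ measurable},\ \E\frac1{y(\bU)}\le1\Big\},\label{eq:c2}\\
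c_\alpha&=\lim_{K\to\infty}\E\min_{\substack{\tau:[K]\to\mathbb N\\ \text{injective}}}\ \sum_{v\le K}\sum_{i\ge1}p^\infty_v(i)\frac{|\tau(v)-i|}{i^\alpha}&&(\alpha>2).\label{eq:c3}
\end{align}
\end{theorem}

Formula \eqref{eq:c1} is the optimal cost of transporting the law of $\bS$ to Lebesgue measure on $[0,1]$, when sending $\mathbf s$ to $y$ costs $\E[|y-X|X^{-\alpha}\mid\bS=\mathbf s]$. All arguments for $\alpha<2$ in this section are written for both values of $\theta$, so that they also cover the {\sc pa} tree.

\subsection{A lower bound}\label{sec:lower}

We first prove the lower bounds for $\alpha\le2$. Take any sequence of estimators $\hs$, and a subsequence along which the normalized risk tends to its lower limit.

\paragraph{The case $\alpha<2$.}
Let $V$ be a uniform vertex. Then $\hs(V)$ is uniform on $[n]$. By Lemma \ref{lem:chain}(c), along a further subsequence,
\begin{equation}\label{eq:joint}
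\big(\ba(V),\hs(V)/n\big)\Rightarrow\big((1/S_j)_j,Y\big)
\end{equation}
with $Y$ uniform. The exponentials of Lemma \ref{lem:clock} are independent of the left side, and the law of $\sum_j a_jE_j$ is continuous in $\ba\in\ell^1$. Thus \eqref{eq:joint} implies
\begin{equation}\label{eq:joint2}
\big(\hs(V)/n,\so(V)/n\big)\Rightarrow(Y,X),\qquad Y\text{ admissible}.
\end{equation}
Now $n^{\alpha-2}R_\alpha(\hs)$ is the expectation of $|y-x|x^{-\alpha}$ at the left side of \eqref{eq:joint2}. By Fatou's lemma its limit is at least $c_\alpha$.

\paragraph{The case $\alpha=2$.}
We weight the vertex $v$ by $x_0(v)$. Since $k\mu(k)=1/(k+1)$, Lemma \ref{lem:chain}(c) gives $\Lambda_n:=\E\sum_{v\ge3}x_0(v)=\log n+O(1)$. Define a probability law for the tree with a marked vertex $V$ by
\[
Q_n[F(V)]=\Lambda_n^{-1}\,\E\sum_{v\ge3}x_0(v)F(v).
\]
All but $o(\log n)$ of the sum $\sum_{k<n}k\mu(k)$ comes from $\log n\le k\le n/\log n$. Hence, by Lemma \ref{lem:chain}(b) and (c), under $Q_n$ we have $s_0\to\infty$ and $x_0\to0$ in probability, and $\bu(V)\Rightarrow\bU$ in $\ell^1$. Put $Y_n=x_0\hs(V)$ and $G_n=x_0\so(V)$. Then
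\[
R_2(\hs)\ge\Lambda_nQ_n\Big[\frac{|Y_n-G_n|}{G_n^2}\Big],\qquad
Q_n\Big[\frac1{Y_n}\Big]\le\frac1{\Lambda_n}\sum_{i\le n}\frac1i\to1 .
\]
By Lemma \ref{lem:clock}, along a further subsequence $(Y_n,\bu(V),G_n)\Rightarrow(Y,\bU,G)$, where $Y\in[0,\infty]$ and $G$ are independent given $\bU$. Fatou's lemma gives $\E[1/Y]\le1$ and $\lim R_2(\hs)/\log n\ge\E[|Y-G|G^{-2}]$. If the last expectation is finite, then $y(\bU)=\E[Y\mid\bU]$ is finite almost surely. By Jensen's inequality, replacing $Y$ by $y(\bU)$ increases neither expectation. So the limit is at least $c_2$.

\medskip
The constants \eqref{eq:c1} and \eqref{eq:c2} are positive because the conditional laws of $X$ given $\bS$, and of $G$ given $\bU$, are nondegenerate.

\subsection{An auxiliary ``posterior-weight'' ordering}

Convergence in law does not suffice for an upper bound, since a very early vertex placed late is expensive. We guard against this with a second ordering. Define
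\[
w_\beta(v)=\E_T\big[\ts(v)^{-\beta}\big],\qquad N_\beta(\eps)=\#\{v:w_\beta(v)>\eps\},
\]
and let $\tau_\beta$ rank the vertices by decreasing $w_\beta$, with ties broken at random. For $q\ge1$,
\begin{equation}\label{eq:layer}
\E\sum_v\frac{\tau_\beta(v)^q}{v^\beta}=\E\sum_vw_\beta(v)\tau_\beta(v)^q=\E\int_0^1\sum_{i\le N_\beta(\eps)}i^q\,d\eps\le\int_0^1\E N_\beta(\eps)^{q+1}\,d\eps .
\end{equation}
For integer powers of two $b$ and $r$ with $r\ge1$ and $br\le1$, let $N_\beta^{b,r}(\eps)$ count the vertices with $w_\beta>\eps$, $x_1\in[b,2b)$ and $x_2\in[br,2br)$.

\begin{lemma}\label{lem:level}
Let $\beta\in[3/2,5/2]$. Then
\begin{equation}\label{eq:wbound}
w_\beta(v)\le Cx_0x_1^{\beta-1}(x_2/x_1)^{1/2}\le Cx_0.
\end{equation}
The count $N_\beta^{b,r}(\eps)$ vanishes unless $Cb^\beta\sqrt r\ge\eps$, and
\begin{equation}\label{eq:Nbr}
\|N_\beta^{b,r}(\eps)\|_4\le Cb^{-1}r^{\rho-1}\min\big(b^\beta\sqrt r/\eps,\ nb\big)^\rho .
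\end{equation}
If $\beta\rho<1$, then $\|N_\beta(\eps)\|_4\le C\eps^{-1/\beta}$.
\end{lemma}

\begin{proof}
Write $w_\beta=\beta\int_1^\infty t^{-\beta-1}\PP_T\{\ts(v)\le t\}\,dt$ and apply Lemma \ref{lem:early}. The range $t\ge1/x_1$ contributes at most $Cx_0x_1^{\beta-1}$. In the remaining range $t^{1-\beta}\le t^{-3/2}x_1^{\beta-5/2}$, so it contributes at most
\[
Cx_0x_1^{\beta-3/2}\int_0^\infty t^{-3/2}\min(1,tx_2)\,dt=4Cx_0x_1^{\beta-3/2}x_2^{1/2}.
\]
This proves \eqref{eq:wbound}. A vertex counted by $N_\beta^{b,r}(\eps)$ therefore satisfies
\[
2b>x_0\ge\max\big(\eps b^{1-\beta}r^{-1/2}/C,\ 1/n\big).
\]
This gives the vanishing condition. Lemma \ref{lem:count}, with $a$ equal to half this maximum, gives \eqref{eq:Nbr}. If $\beta\rho<1$, the sum of \eqref{eq:Nbr} over the permitted $b$ is at most $Cr^{\rho-1}(\sqrt r/\eps)^{1/\beta}$. The exponent of $r$ is at most $-1/6$, so the sum over $r$ converges.
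\end{proof}

Let $I$ be independent of everything else, with $\PP\{I=i\}=i^{1-\alpha}/H_n$. Then $R_\alpha(\tau)=H_n\E|\tau(I)/I-1|$ for every estimator $\tau$. Put $\varphi_K(z)=\min(K,|z-1|)$. The next lemma shows that it is enough to control this truncated loss.

\begin{lemma}\label{lem:merge}
Let $\alpha<2$ in either model, or $\alpha=2$ in the {\sc urrt}. Then $R^*_\alpha=O(H_n)$ and
\[
\limsup_n\frac{R^*_\alpha}{H_n}\le\sup_K\ \limsup_n\ \inf_\tau\ \E\varphi_K\big(\tau(I)/I\big),
\]
where the infimum is over estimators.
\end{lemma}

\begin{proof}
We first choose $\beta$ so that $Z=\tau_\beta(I)/I$ is uniformly integrable in $n$. For $\alpha<2$, take $\max(\alpha,3/2)<\beta<2$. By \eqref{eq:layer} and Lemma \ref{lem:level},
\[
\E\sum_v\tau_\beta(v)v^{-\beta}\le\int_0^1\min(n^2,C\eps^{-2/\beta})\,d\eps\le Cn^{2-\beta}.
\]
Hence $\E[Z;I\le\delta n]\le C\delta^{\beta-\alpha}$, while $Z\le1/\delta$ when $I>\delta n$. For $\alpha=2$, take $\beta=5/2$ and $q=3/2$ to get
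\[
\E Z^{3/2}\le H_n^{-1}\int_0^1\min(n^{5/2},C/\eps)\,d\eps\le C .
\]
In both cases $R_\alpha^*\le H_n(1+\E Z)=O(H_n)$.

Now fix an estimator $\tau$ and $\eta\in(0,1)$. Let $\bar\tau$ rank the vertices by increasing value of $\min(\tau,\tau_\beta/\eta)$, with ties broken at random. At most $(1+\eta)t$ vertices have value at most $t$, so
\begin{equation}\label{eq:merge}
\bar\tau\le(1+\eta)\min(\tau,\tau_\beta/\eta).
\end{equation}
On the set $\{\tau\le t\}$, the sum of $\bar\tau$ is at least the sum of $\tau$. Consequently
\begin{equation}\label{eq:down}
\sum_{v:\,\tau(v)\le t}(\tau(v)-\bar\tau(v))_+\le\sum_{v:\,\tau(v)\le t}(\bar\tau(v)-\tau(v))_+\le\eta t^2 .
\end{equation}
We claim that
\[
|\bar\tau(v)-v|\le(1+\eta)|\tau(v)-v|+\Delta(v),\qquad
\Delta(v)=\eta v+(\tau(v)-\bar\tau(v))_+\one_{\{\tau(v)<2v\}} .
\]
If $\bar\tau(v)\ge\tau(v)$, this follows from \eqref{eq:merge}. If $\bar\tau(v)<\tau(v)<2v$, it is the triangle inequality. In the remaining case, $|\bar\tau(v)-v|\le\max(v,\tau(v)-v)=\tau(v)-v$.

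Applying \eqref{eq:down} with $t=2^{j+2}$ to the vertices $v\in[2^j,2^{j+1})$ gives $\sum_vv^{-\alpha}\Delta(v)\le C\eta H_n$. Also, \eqref{eq:merge} gives $|\bar\tau(I)/I-1|\le\max(1,2Z/\eta)$. For $K\ge1$, we split according to whether $2Z/\eta\le K$ and obtain
\[
\frac{R_\alpha(\bar\tau)}{H_n}\le(1+\eta)\E\varphi_K\big(\tau(I)/I\big)+C\eta+\frac2\eta\E[Z;Z>\eta K/2].
\]
Take the infimum over $\tau$. Then let $n\to\infty$, $K\to\infty$ and $\eta\to0$, in this order.
\end{proof}

Together with Section \ref{sec:lower}, the bound $R_\alpha^*=O(H_n)$ shows that \eqref{eq:c1} and \eqref{eq:c2} are finite.

\subsection{A matching upper bound}

\paragraph{The case $\alpha<2$.}
Fix an admissible $Y$ and an integer $m$. Independently for each $v$, draw $Y_v$ from the law of $Y$ given $(S_0,\dots,S_m)=(\hat s_0,\dots,\hat s_m)(v)$. Put $Y_v=1$ if this value is impossible for the chain. Let $\tau$ rank the vertices by increasing $Y_v$, with ties broken at random.

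By Lemma \ref{lem:lln}(a) and \eqref{eq:centroid}, the empirical law of the $Y_v$ tends to the uniform law. So $\max_v|\tau(v)/n-Y_v|\to0$ in probability. For a uniform vertex $V$, it follows that
\[
\big(s_0(V),\dots,s_m(V),\tau(V)/n\big)\Rightarrow(S_0,\dots,S_m,Y).
\]
Let $m$ grow sufficiently slowly with $n$. Since $\ba(V)$ is tight in $\ell^1$, we obtain estimators $\tau$ that satisfy \eqref{eq:joint}, and hence \eqref{eq:joint2}, for the given $Y$.

The quantity $n^{\alpha-2}H_n\E\varphi_K(\tau(I)/I)$ is the expectation of $x^{1-\alpha}\varphi_K(y/x)$ at $(y,x)=(\tau(V)/n,\so(V)/n)$. This function is at most $Kx^{1-\alpha}$, which is uniformly integrable because $\so(V)$ is uniform on $[n]$ and $\alpha<2$. The expectation therefore tends to
\[
\E[X^{1-\alpha}\varphi_K(Y/X)]\le\E[|Y-X|X^{-\alpha}].
\]
Lemma \ref{lem:merge} gives $\limsup n^{\alpha-2}R^*_\alpha\le c_\alpha$.

\paragraph{The case $\alpha=2$.}
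Fix $K$ and put $\Phi_K(y)=\E[G^{-1}\varphi_K(y(\bU)/G)]$. This is at most the cost of $y$ in \eqref{eq:c2}. Since $\E[1/G]=1$, the functional $\Phi_K$ is continuous under convergence in probability of $y(\bU)$.

Call $y$ \emph{regular} if it is a positive continuous function of $(u_1,\dots,u_m)\in[0,1]^m$ for some $m$, and $\E[1/y(\bU)]=1$. Every $y$ allowed in \eqref{eq:c2} is a limit in probability of regular functions. To see this, add the missing mass to $1/y$ on an event of small probability, approximate the result in $L^1$, and normalize. By Lemma \ref{lem:merge}, it now suffices to construct, for each regular $y$, estimators with $\E\varphi_K(\tau(I)/I)\to\Phi_K(y)$.

Let $\tau$ rank the vertices by increasing value of
\[
\zeta(v)=y(\hat x_0/\hat x_1,\dots,\hat x_0/\hat x_m)/\hat x_0 ,
\]
with ties broken at random. Suppose that $t\to\infty$ and $t/n\to0$, and write $z=1/(tx_0)$. By \eqref{eq:centroid}, $\zeta(v)\le t$ forces $z\le L:=2/\min y$. A vertex with $x_m\ge1/2$ or $d\le m$ has $u_m\le2/(tz)$. By Lemma \ref{lem:lln}(b), only $o(t)$ such vertices have $z\le L$, in probability. For all other vertices, $\zeta(v)\le t$ is equivalent to $z\,y(\bu(v))\le1$. The same lemma now yields
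\begin{equation}\label{eq:calib}
t^{-1}\#\{v:\zeta(v)\le t\}\to\E[1/y(\bU)]=1\quad\text{in probability.}
\end{equation}

Let $f(\bu,g)$ be bounded and continuous, and vanish for $g$ outside a compact subset of $(0,\infty)$. Replacing $v$ by $\so(v)$ gives, in the notation of Section \ref{sec:lower},
\[
\E f\big(\bu(I),Ix_0(I)\big)=\frac{\Lambda_n}{H_n}Q_n\Big[\frac{f(\bu(V),G_n)}{G_n}\Big]+o(1)\to\E\frac{f(\bU,G)}{G}.
\]
As $\E[1/G]=1$, the pair $(\bu(I),Ix_0(I))$ converges in law to $(\bU,G)$ under the probability with density $1/G$. In particular $x_m(I)\to0$ in probability, and $\zeta(I)/I$ converges in law to $y(\bU)/G$ under that probability.

The index $I$ is independent of the tree, and $I\to\infty$ and $I/n\to0$ in probability. So \eqref{eq:calib} holds with $t=\lambda I$ for every $\lambda>0$. By monotonicity it holds locally uniformly in $\lambda$. Hence $\tau(I)/\zeta(I)\to1$ in probability, and $\E\varphi_K(\tau(I)/I)\to\Phi_K(y)$.

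\subsection{The case $\alpha>2$}

Let $M_{n,K}$ be the minimum of $\sum_{v\le K}\mathcal L_v(\tau(v))$ over injections $\tau:[K]\to[n]$. Let $M_{\infty,K}$ be the minimum in \eqref{eq:c3}. Both increase with $K$, and $R^*_\alpha=\E M_{n,n}$ by \eqref{eq:bayes}.

Since $|y-i|i^{-\alpha}\to0$ as $i\to\infty$, Lemma \ref{lem:limit} shows that each $\mathcal L_v(y)$ converges in probability to the corresponding sum for $p^\infty$. Also $M_{n,K}\le K^2$ and $\mathcal L_v(y)\ge(y-1)p_v(1)$, so the minimizing positions are tight. Thus $\E M_{n,K}\to\E M_{\infty,K}$, and $\liminf R^*_\alpha\ge c_\alpha$.

For the converse, let $\beta=\min(\alpha,5/2)$, $A=\{v:w_\alpha(v)>\eps\}$ and $D_\eps=\int_0^\eps N_\alpha(z)^2dz$. As $N_\alpha\le N_\beta$, Lemma \ref{lem:level} gives $\|D_\eps\|_2\le C\eps^{1-2/\beta}$. We have $\mathcal L_v(y)\le yw_\alpha(v)+w_{\alpha-1}(v)$. In particular $M_{n,n}\le D_1+H_n$ is bounded in $L^2$, and $c_\alpha<\infty$.

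If $A\subset[K]$, place the vertices of $A$ as in a minimizer for $M_{n,K}$. Fill the free positions with the other vertices, in the order $\tau_\alpha$. A vertex $v\notin A$ then receives a position at most $\tau_\alpha(v)$. Also $\sum_{v\notin A}\tau_\alpha(v)w_\alpha(v)\le D_\eps$, as in \eqref{eq:layer}. Splitting $w_{\alpha-1}$ according to whether $\ts(v)\le t$, we get
\[
M_{n,n}\le M_{n,K}+(1+t)D_\eps+\sum_{i>t}i^{1-\alpha}\qquad\text{on }\{A\subset[K]\}.
\]
By \eqref{eq:wbound} and Lemma \ref{lem:count}, $\PP\{A\not\subset[K]\}\le C\eps^{-8}K^{-7}$. Take expectations, using the $L^2$ bound on this exceptional event. Letting $n\to\infty$, $K\to\infty$, $\eps\to0$ and $t\to\infty$, in this order, gives $\limsup R^*_\alpha\le c_\alpha$.

Finally, $M_{\infty,2}\ge\min(p_1^\infty(1),p_2^\infty(1))>0$, so $c_\alpha>0$. This completes the proof of Theorem \ref{thm:urrt}. \qed

\subsection{Performance of the Jordan ordering}

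Let $\mathcal I_k=\big(\frac\theta{k+\theta},\frac\theta{k-\gamma}\big)$, an interval of length $\mu(k)$.

\begin{theorem}\label{thm:jordan}
In both models, for $0<\alpha<1+\theta$, we have $R_\alpha(\hs_J)\sim J_\alpha n^{2-\alpha}$, where
\[
J_\alpha=\sum_{k\ge1}\int_{\mathcal I_k}\int_0^1|y-x|\,\frac{x^{\theta-\alpha}(1-x)^{k-1}}{\mathrm B(1+\theta,k)}\,dx\,dy
\]
and $\mathrm B$ is the beta function. Moreover, $c_\alpha<J_\alpha<\infty$.
\end{theorem}

\begin{proof}
Removing a vertex with $s_0<n/2$ leaves a largest component of size $n-s_0$. By Lemma \ref{lem:lln}(a), the Jordan ordering thus satisfies \eqref{eq:joint}, and hence \eqref{eq:joint2}, with $Y$ uniform on $\mathcal I_{S_0}$ given $\bS$. Choose $\max(1,\alpha)<\beta<1+\theta$. By \eqref{eq:BGLS}, the arrival times up to $\delta n$ contribute at most
\[
(\delta n)^{\beta-\alpha}R_\beta(\hs_J)\le C\delta^{\beta-\alpha}n^{2-\alpha}
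\]
to the risk. Hence $n^{\alpha-2}R_\alpha(\hs_J)\to\E[|Y-X|X^{-\alpha}]<\infty$. By Lemma \ref{lem:chain}(a), this limit is $J_\alpha$.

For the strict inequality we distinguish two kinds of leaves. Let $A=\{S_0=1,S_1=2\}$ and $A'=\{S_0=1,S_1>2\}$, and put
\[
D(y)=\E[|y-X|X^{-\alpha}\mid A]-\E[|y-X|X^{-\alpha}\mid A'].
\]
Then $D''(y)$ is $2y^{-\alpha}$ times the difference of the two conditional densities of $X$. Given $A$, the variable $1-X$ is a product of independent $\mathrm{Beta}(1,1)$ and $\mathrm{Beta}(2,1+\theta)$ variables, so $X$ has density $(2+\theta)x^{1+\theta}$. Given $A\cup A'$, it has density $(1+\theta)x^\theta$. Therefore $D$ is not constant on $\mathcal I_1$.

Choose two subintervals of $\mathcal I_1$ of equal length, with $D$ larger on the first than on the second. Using independent randomization, move a small mass of $Y$ on $A$ from the first to the second. Move the same mass on $A'$ in the opposite direction. The new variable is admissible and has a strictly smaller cost.
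\end{proof}

\begin{cor}\label{cor:num}
In the {\sc urrt}, $0.275<c_1<J_1<0.684$. In particular,
\[
1<\lim_{n\to\infty}R_1(\hs_J)/R_1^*<2.5 .
\]
\end{cor}

\begin{proof}
We have
\[
\int_0^1|y-x|(1-x)^{k-1}dx=\frac yk+\frac{2(1-y)^{k+1}-1}{k(k+1)},
\]
and therefore
\[
J_1=\frac{\pi^2}{12}-\frac12+\sum_{k\ge1}2\int_{1/(k+1)}^{1/k}(1-y)^{k+1}dy .
\]
The first six terms of the series sum to less than $0.2557$. The integrands are at most $1/e$, so the others sum to at most $2/(7e)$. This gives $J_1<0.684$.

For the lower bound, let $Y$ be admissible, let $B$ be an independent uniform variable, and set
\[
X_+=1-(1-X')\Big(\frac B2\Big)^{1/S_0},\qquad X_-=1-(1-X')\Big(\frac{1+B}2\Big)^{1/S_0}.
\]
Jointly with $Y$, the variable $X$ is distributed as a fair choice between $X_+$ and $X_-$. Since $\E\log Y=\E\log X=-1$, Jensen's inequality gives
\[
\E\frac{|Y-X|}X\ge\frac12\E\Big[\frac Y{X_-}-\frac Y{X_+}\Big]\ge\frac e2\exp\big(\E\log(X_+-X_-)\big).
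\]
By convexity of $t\mapsto t^{1/S_0-1}$,
\[
X_+-X_-\ge\frac{1-X'}{2S_0}\Big(\frac{1+2B}4\Big)^{1/S_0-1}.
\]
Using $\E\log\frac{1+2B}4\le-\log2$ and Lemma \ref{lem:chain}(a), we obtain
\[
\E\log(X_+-X_-)\ge-\E\frac1{S_0+1}-\E\log S_0-(\log2)\,\E\frac1{S_0}.
\]
Here $\E[1/(S_0+1)]=2-\pi^2/6$ and $\E[1/S_0]=\pi^2/6-1$. Also
$\E\log S_0=\sum_{k\ge2}\frac1k\log\frac k{k-1}<0.795$, by the bound $\log\frac k{k-1}\le\frac12(\frac1k+\frac1{k-1})$ for $k\ge3$. Substitution gives $c_1>0.275$.
\end{proof}

\section{The preferential attachment model}\label{sec:pa}

In this section $\theta=\rho=1/2$. For nonnegative $\bu\in\ell^1$, let $G_{\bu}=\sum_ju_jE_j$. Define
\[
\Psi(\bu)=\E\frac1{G_{\bu}}=\int_0^\infty\prod_{j\ge0}\frac1{1+tu_j}\,dt,\qquad
g_j=p_j^\infty(1)+\sum_{i\ge1}p_j^\infty(i)\sum_{t>i}t^{-\alpha}.
\]

\begin{theorem}\label{thm:pa}
In the {\sc pa} tree, $R^*_\alpha\sim c_\alpha n^{2-\alpha}$ for $0<\alpha<2$, with $c_\alpha$ given by \eqref{eq:c1}. Furthermore,
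\begin{align}
R^*_2&\sim c_2\log^3n,& c_2&=\frac1{48}\Big(\E\sqrt{\Psi(\bU)}\Big)^2\in\Big[\frac1{12\pi},\frac1{24}\Big],\label{eq:c4}\\
R^*_\alpha&\sim c_\alpha\log n,& c_\alpha&=\frac1{2\pi}\,\E\Big[\Big(\sum_{j\ge1}\xi_j\sqrt{g_j}\Big)^2\Big]\qquad(\alpha>2).\label{eq:c5}
\end{align}
All these constants are positive and finite. For $\alpha\ge2$, the posterior-weight ordering satisfies $R_\alpha(\tau_\alpha)\sim R^*_\alpha$.
\end{theorem}

The case $\alpha<2$ was proved in Section \ref{sec:urrt}. From now on $\alpha\ge2$.

\subsection{Reduction to a counting problem}

For every estimator, $R_\alpha(\hs)$ differs from $\E\sum_vw_\alpha(v)\hs(v)$ by at most $H_n$. The latter sum is minimized by $\tau_\alpha$. By \eqref{eq:layer} with $q=1$, both $R^*_\alpha$ and $R_\alpha(\tau_\alpha)$ equal
\begin{equation}\label{eq:reduce}
\frac12\int_0^1\E N_\alpha(\eps)^2\,d\eps+O(H_n).
\end{equation}
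The error is negligible at the scales of \eqref{eq:c4} and \eqref{eq:c5}. So evaluating the integral proves the lower and upper bounds together.

We use two facts. For $\beta\in[2,5/2]$, the bound \eqref{eq:Nbr} implies
\begin{equation}\label{eq:NbrPA}
\sqrt\eps\,\|N_\beta^{b,r}(\eps)\|_4\le Cr^{-1/4}\min\big(b^{\beta/2-1},\sqrt{n\eps/b}\big).
\end{equation}
For $v\ge3$, rule (P2) gives
\begin{equation}\label{eq:step}
\PP_T\{\ts(v_1)<\ts(v)=t\}=\frac{s_0}{n-t+1}\,\PP_T\{\ts(v_1)<t\le\ts(v)\}.
\end{equation}

\subsection{The case $\alpha=2$}

Let $\Omega_n$ be the event that $\min(s_0(1),s_0(2))\ge n/\log n$ and $\max_vd(v)\le\log^2n$. The first condition holds with probability tending to $1$, since $x_0(1)$ has a P\'olya urn limit in $(0,1)$. So does the second, since Lemma \ref{lem:chain} gives $\E\#\{v:d(v)>m\}\le n\PP\{S_m<n\}\le3n^22^{-m}$.

\begin{lemma}\label{lem:w2}
Fix $\delta>0$. Consider deterministic trees in $\Omega_n$ and vertices $v$ such that $x_0/x_1\to0$, $x_1=O(n^{-\delta})$ and $\bu(v_1)\to\bu$ in $\ell^1$, where all $u_j>0$. Then $w_2(v)/(x_0x_1)\to\Psi(\bu)$.
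\end{lemma}

\begin{proof}
The assumptions imply that $s_1\to\infty$, that $x_2/x_1$ is bounded, and that $x_m\to0$ for each fixed $m$. We first show that
\begin{equation}\label{eq:parent}
x_1\ts(v_1)\Rightarrow G_{\bu}.
\end{equation}
Fix $m$. By Lemma \ref{lem:early}, with probability tending to $1$ the first vertex of $\ts$ lies outside the subtree of $v_{m+2}$. The first edge of $\ts$ then avoids the subtree of $v_{m+1}$.

Re-root the tree at that edge. The path from $v_1$ to it first climbs through old ancestors, including $v_1,\dots,v_{m+1}$, whose sizes are unchanged. It then has at most $1+\log^2n$ further edges, which cross $\{1,2\}$ or go downwards. For each of these, the side containing $v_1$ contains a whole component of $T$ minus the edge $\{1,2\}$, and so has size at least $n/\log n$. Re-rooting therefore changes $\bu(v_1)$ in $\ell^1$ by at most
\[
\sum_{j>m}u_j(v_1)+x_1(1+\log^2n)\log n .
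\]
This tends to $0$ as $n\to\infty$ and then $m\to\infty$. Lemma \ref{lem:clock}, applied conditionally on the first two vertices of $\ts$, gives \eqref{eq:parent}.

Now write $w_2(v)=\sum_tt^{-2}p_v(t)$ and fix $\kappa\in(0,1)$. By Lemma \ref{lem:early} and a dyadic summation, the terms $t\le\kappa/x_1$ contribute at most $C\kappa x_0x_2$. The terms $t\ge1/(\kappa x_1)$ contribute at most $C\kappa x_0x_1$.

Uniformly over the remaining $t$, we have $t/n\to0$ and $\PP_T\{\ts(v)<t\}\le Ctx_0\to0$. The event $\ts(v)<\ts(v_1)$ has probability at most $Cx_0x_1x_2=o(x_0x_1)$ by Lemma \ref{lem:early}. So by \eqref{eq:step} and \eqref{eq:parent}, the remaining terms sum to
\[
x_0x_1\Big(\int_\kappa^{1/\kappa}z^{-2}\,\PP\{G_{\bu}<z\}\,dz+o(1)\Big).
\]
As $\kappa\to0$, the integral tends to $\E[1/G_{\bu}]$.
\end{proof}

Let $N^b(\eps)=\sum_rN_2^{b,r}(\eps)$. Only $r\ge(\eps/(Cb^2))^2$ can contribute, so \eqref{eq:NbrPA} gives
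\begin{equation}\label{eq:Nb}
\sqrt\eps\,\|N^b(\eps)\|_4\le C\min\big(1,\ b/\sqrt\eps,\ \sqrt{n\eps/b}\big).
\end{equation}
Fix $y\in(0,2)$ and put $\eps=n^{-y}$. For small $\delta>0$, take any sequence of powers of two $b$ with
\begin{equation}\label{eq:range}
n^\delta\sqrt\eps\le b\le n^{-\delta}\min(1,n\eps).
\end{equation}
We claim that
\begin{equation}\label{eq:scale}
\sqrt\eps\,N^b(\eps)\to\frac{\log2}2\,\E\sqrt{\Psi(\bU)}\quad\text{in }L^2.
\end{equation}
With $z=\sqrt{\eps/(x_0x_1)}$, the condition $w_2(v)>\eps$ reads $z^2<w_2(v)/(x_0x_1)$. Fix $L$. Any subsequence has a further subsequence along which, almost surely, the convergence of Lemma \ref{lem:lln}(c) holds and $\Omega_n$ eventually occurs. If $(z,\bu(v_1))$ converges to a point with all coordinates positive, then $x_0/x_1=\eps/(zx_1)^2\to0$, and Lemma \ref{lem:w2} applies. The limit measure is carried by such points and gives no mass to $\{z^2=\Psi(\bu)\}$. By Skorokhod's representation and bounded convergence, the contribution of the vertices with $z\le L$ to $\sqrt\eps N^b(\eps)$ tends to
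\[
\frac{\log2}2\,\E\min\big(L,\sqrt{\Psi(\bU)}\big).
\]
By \eqref{eq:wbound}, a vertex with $z>L$ and $w_2>\eps$ has $x_2/x_1\ge L^4/C$. By \eqref{eq:NbrPA}, such vertices contribute at most $C/L$ in $L^4$. Letting $L\to\infty$ proves \eqref{eq:scale} in probability, and \eqref{eq:Nb} upgrades it to $L^2$.

Since the sequence $b$ was arbitrary, \eqref{eq:scale} is uniform over \eqref{eq:range}. The interval $[\sqrt\eps,\min(1,n\eps)]$ contains $\frac12\min(y,2-y)\log_2n+O(1)$ powers of two. By \eqref{eq:Nb}, all $b$ outside \eqref{eq:range} together contribute at most $C(1+\delta\log n)$ to $\sqrt\eps N_2(\eps)$ in $L^4$. Summing over $b$ and letting $\delta\to0$, we get
\[
\frac{\sqrt\eps\,N_2(\eps)}{\log n}\to\frac{\min(y,2-y)}4\,\E\sqrt{\Psi(\bU)}\quad\text{in }L^2 .
\]
By \eqref{eq:Nb}, the left side is bounded in $L^2$ uniformly in $y\in(0,2)$. Also $\int_0^{n^{-2}}N_2(\eps)^2d\eps\le1$. The substitution $\eps=n^{-y}$ and dominated convergence give
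\[
\frac1{2\log^3n}\int_0^1\E N_2(\eps)^2d\eps\to\frac{(\E\sqrt{\Psi(\bU)})^2}{32}\int_0^2\min(y,2-y)^2dy=\frac{(\E\sqrt{\Psi(\bU)})^2}{48}.
\]
Finally, $G\sim\mathrm{Gamma}(3/2)$, so Jensen's inequality gives
\[
2/\sqrt\pi=\E G^{-1/2}\le\E\sqrt{\Psi(\bU)}\le(\E G^{-1})^{1/2}=\sqrt2 .
\]
In view of \eqref{eq:reduce}, this proves \eqref{eq:c4}.

\subsection{The case $\alpha>2$}

Let $\beta=\min(\alpha,5/2)$, so that $w_\alpha\le w_\beta$. Summing \eqref{eq:NbrPA} over $b$ and $r$ gives
\begin{equation}\label{eq:Nbig}
\sqrt\eps\,\|N_\alpha(\eps)\|_4\le C\min(1,n\eps)^{(\beta-2)/(2\beta-2)}.
\end{equation}
The same summation shows that the vertices with $x_1\le\eta$ contribute at most $C\eta^{\beta/2-1}$ to $\sqrt\eps N_\alpha(\eps)$ in $L^4$.

Let $v$ be a child of a fixed vertex $j$. By (P1), $p_v(1)=p_j(1)x_0/(1-x_0)$. By Lemma \ref{lem:early} applied to the children of $v$, the first vertex of $\ts$ lies strictly below $v$ with probability at most $Cx_0^2$. For fixed $t\ge2$, equation \eqref{eq:step}, Lemma \ref{lem:early} and the inequality $1/n\le x_0$ thus give
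\[
p_v(t)=x_0\,\PP_T\{\ts(j)<t\}+O_t(x_0^2).
\]
Lemma \ref{lem:early} also gives $\sum_{i>t}i^{-\alpha}p_v(i)\le Cx_0t^{1-\alpha}$. Hence, uniformly as $x_0\to0$,
\[
\frac{w_\alpha(v)}{x_0}=p_j(1)+\sum_{t\ge2}t^{-\alpha}\PP_T\{\ts(j)<t\}+o(1).
\]
By Lemma \ref{lem:limit}, the main term converges in probability to $g_j>0$.

Let $\eps\to0$ with $n\eps\to\infty$. At most $\eps^{-1/4}$ children of $j$ have $x_0\ge\eps^{1/4}$, and the expansion applies to all the others. Lemma \ref{lem:lln}(d) holds at the thresholds $\lambda\eps$, locally uniformly in $\lambda>0$ by monotonicity. Taking $\lambda$ close to $1/g_j$, we find that the children of $j$ contribute $\xi_j\sqrt{g_j/\pi}+o(1)$ to $\sqrt\eps N_\alpha(\eps)$, in probability.

By Lemma \ref{lem:count}, outside an event of probability $C\eta^{-8}K^{-7}$, all children of vertices $j>K$ have $x_1\le\eta$. Letting $K\to\infty$ and then $\eta\to0$ yields
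\[
\sqrt\eps\,N_\alpha(\eps)\to Z_\infty:=\frac1{\sqrt\pi}\sum_{j\ge1}\xi_j\sqrt{g_j}\quad\text{in probability.}
\]
By \eqref{eq:Nbig} and Fatou's lemma, $Z_\infty\in L^4$ and the convergence holds in $L^2$. Thus $\eps\,\E N_\alpha(\eps)^2$ is bounded, and tends to $\E Z_\infty^2>0$ uniformly for $(\log n)/n\le\eps\le1/\log n$. By \eqref{eq:Nbig}, the range $\eps\le1/n$ contributes $O(1)$ to \eqref{eq:reduce}. So \eqref{eq:reduce} is asymptotic to $\frac12\E Z_\infty^2\log n$. This proves \eqref{eq:c5} and Theorem \ref{thm:pa}. \qed

\appendix
\section{Appendix}

\subsection{Planted trees and the proof of Lemma \ref{lem:chain}}

A \emph{planted tree} $P_l$ is grown from one root to size $l$ by attaching to each vertex with probability proportional to its weight, $\theta+\gamma\times(\text{number of children})$. Once the edge $\{1,2\}$ is deleted, both of our models follow this rule. A subtree of size $k$ has total weight $k-\gamma$, whatever its shape. This gives the branching property: given their sizes, the two components of $T$ are independent planted trees, and so are the subtrees of the children of the root of $P_l$. Likewise, the subtree of a fixed vertex is a planted tree given its size.

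Let $h(k)=(\theta)_{k-1}/(k-1)!\sim k^{-\gamma}/\Gamma(\theta)$. Fix $k_1,\dots,k_q$ with sum $k<l$. The expected number of ordered $q$-tuples of distinct children of the root of $P_l$ with these subtree sizes is
\begin{equation}\label{eq:crp}
\frac{(l-1)!}{(l-1-k)!}\,\frac{(\theta+q\gamma)_{l-1-k}}{(\theta)_{l-1}}\ \prod_{j=1}^q\big(\theta+(j-1)\gamma\big)\frac{h(k_j)}{k_j}.
\end{equation}
Indeed, these subtrees partition the non-root vertices as a Chinese restaurant process with parameters $(\gamma,\theta)$, which is exchangeable \cite[Section 3.2]{P}. To compute the probability that $q$ prescribed disjoint sets are blocks, we may let their elements arrive first. The probability is then
\[
\frac{(\theta+q\gamma)_{l-1-k}}{(\theta)_{l-1}}\prod_{j=1}^q(\theta+(j-1)\gamma)(\theta)_{k_j-1}.
\]
Multiplying by the number of choices of the sets gives \eqref{eq:crp}. For $q=1$ it equals
\[
\nu(l,k)=\frac{\theta h(k)}{k\,h(l)}.
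\]

\begin{proof}[Proof of Lemma \ref{lem:chain}]
(a) Given $S_0=k$, the chain visits each $l>k$ independently with probability $\theta/(l+\theta)$. So for $z>0$,
\[
\E[(1-X')^z\mid S_0=k]=\prod_{l>k}\frac{l(l+z+\theta)}{(l+\theta)(l+z)}=\frac{\Gamma(k+1+\theta)\Gamma(k+1+z)}{\Gamma(k+1)\Gamma(k+1+\theta+z)}.
\]
These are the moments of $\mathrm{Beta}(k+1,\theta)$. Multiplying by $\E e^{-zE_0/k}=k/(k+z)$ gives those of $\mathrm{Beta}(k,1+\theta)$. The density of $X$ is therefore $\sum_kh(k)x^\theta(1-x)^{k-1}=1$.

(b) Computing $\E[X'\mid S_0=k]$ directly, and also by conditioning on $S_1$, gives
\[
\E\Big[\frac1{S_1+1+\theta}\,\Big|\,S_0=k\Big]=\frac\theta{1+\theta}\cdot\frac1{k+1+\theta}.
\]
Iterate, and use $\theta/(1+\theta)\le1/2$ and $S_j+1+\theta\le3S_j$, to get the bound. Since $\prod_{i=k+1}^l\frac i{i+\theta}\sim(k/l)^\theta$ as $k\to\infty$, uniformly in $l\ge k$, the finite-dimensional laws of $(k/S_j)_j$ converge to those of $\bU$. The bound gives convergence in $\ell^1$. Hence $kX\Rightarrow G$ given $S_0=k\to\infty$, which shows that $G\sim\mathrm{Gamma}(1+\theta)$.

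(c) Let $e_l(k)$ be the expected number of non-root vertices of $P_l$ with subtree size $k$. Then
\[
e_{l+1}(k)=e_l(k)+\frac{(k-1-\gamma)e_l(k-1)-(k-\gamma)e_l(k)}{l-\gamma}+\one_{\{k=1\}},\qquad e_l(0)=0 .
\]
By induction, $e_l(k)=(l-\gamma)\mu(k)\one_{\{k<l\}}$. With $\chi(k)=k!/(\theta)_{k+1}$, we have $\mu(k)=\theta h(k)\chi(k)/k$ and $\PP\{S_1=l\mid S_0=k\}=\theta\chi(l)/(l\chi(k))$ for $l>k$. Hence
\begin{equation}\label{eq:reverse}
\mu(l)\nu(l,k)=\mu(k)\,\PP\{S_1=l\mid S_0=k\}.
\end{equation}
By the branching property, the expected number of vertices of $P_l$ with depth greater than $m$ and ancestral sizes $k_0<\dots<k_m$ is $e_l(k_m)\prod_{j<m}\nu(k_{j+1},k_j)$. Applying \eqref{eq:reverse} repeatedly gives
\begin{equation}\label{eq:plantedmean}
\E\sum_{v\in P_l:\,d(v)>m}f(s_0,\dots,s_m)=(l-\gamma)\,\E[f(S_0,\dots,S_m);S_m<l].
\end{equation}
The identity in (c) follows with $W_n(k)=\E\sum_{i=1}^2(s_0(i)-\gamma)\one_{\{s_0(i)>k\}}$, which has the stated bounds. It gives finite-dimensional convergence of $\ba(V)$. With (b), it also gives $\E\sum_{j>m}a_j(V)\le3\cdot2^{-m}$, and hence convergence in $\ell^1$.
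\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}

At the step from $t$ to $t+1$, the expectation of the rising factorial $(s_0(v)-\gamma)_8$ is multiplied by $1+8/(t-2\gamma)$. Thus $\E s_0(v)^8\le C(n/v)^8$, which gives the probability bound. By Minkowski's inequality,
\[
\|\#\{v:x_0\ge a\}\|_4\le\sum_v\min\big(1,C(va)^{-2}\big)\le C/a.
\]

Since $\theta+q\gamma\ge1$, the ratio $(\theta+q\gamma)_j/j!$ is nondecreasing in $j$. So the factor in front of the product in \eqref{eq:crp} is at most $(\theta+q\gamma)_{l-1}/(\theta)_{l-1}\le Cl^{q\gamma}$. Let $D$ be the number of children of the root of $P_l$ with size at least $an$, where $l<2bn$. For $q\le4$, its $q$th factorial moment is at most
\[
C\Big(l^\gamma\sum_{an\le k<l}k^{-1-\gamma}\Big)^q\le C(b/a)^{q\rho}.
\]
Hence $\|D\|_4\le C(b/a)^\rho$.

Let $\mathcal U$ be a set of vertices with $x_0<2b$, where the membership of $v$ depends only on $(s_j(v))_j$. Explore the tree from the roots, revealing at step $i$ the sizes of the children of one vertex, and let $(\mathcal F_i)$ be the resulting filtration. If that vertex is in $\mathcal U$, let $D_i$ be the number of its children with $x_0\ge a$; otherwise let $D_i=0$. Rosenthal's inequality for nonnegative adapted variables \cite{Bu} states that
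\[
\E\Big(\sum_iD_i\Big)^4\le C\,\E\Big(\sum_i\E[D_i\mid\mathcal F_{i-1}]\Big)^4+C\sum_i\E D_i^4 .
\]
By the branching property, the right side is at most $C(b/a)^{4\rho}\,\E|\mathcal U|^4$. Taking $\mathcal U=\{x_0\in[b,2b)\}$ gives the second count. Taking $\mathcal U=\{x_0\in[b,2b),\,x_1\in[c,2c)\}$ and using the second count gives the third. The two roots add at most $2$ to each count. The same proof applies to a planted tree of size $n$. \qed

\subsection{Proof of Lemma \ref{lem:lln}}\label{app:lln}

We begin with a general statement. Let $f_n:\mathbb N^{m+1}\to[0,1]$ vanish when its last argument exceeds $M_n$, where $1\le M_n=o(n)$. Put $F_n=\sum_{v:\,d(v)>m}f_n(s_0,\dots,s_m)$. If $\|F_n(P_l)\|_2\le\lambda_nl$ for $M_n<l\le n$, then
\begin{equation}\label{eq:lln}
\frac{F_n(T_n)-n\,\E f_n(S_0,\dots,S_m)}{n\lambda_n}\to0\quad\text{in probability.}
\end{equation}
To prove it, fix $K$ and split the weight of each vertex of $T_K$ into units of size $\theta$. There is one unit per vertex in the {\sc urrt} and one per half-edge in the {\sc pa} tree, so there are $K'\ge K$ units. Let each unit act as the root of a planted tree. The sizes $n_1,\dots,n_{K'}$ of these trees form a P\'olya urn, and given the sizes the trees are independent planted trees. The vector $(n_j/n)_j$ tends to a $\mathrm{Dirichlet}(\theta,\dots,\theta)$ vector.

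With probability tending to $1$, all $n_j$ exceed $M_n$. In that case every vertex of $[K]$ has size greater than $M_n$, so $F_n(T_n)$ is the sum of $F_n$ over the planted trees. By \eqref{eq:plantedmean}, its conditional mean is $(n-2\gamma)\E f_n$, and $\E f_n\le2\lambda_n$. Its conditional variance is at most $\lambda_n^2\sum_jn_j^2$. Since
\[
\E\sum_j(n_j/n)^2\to\frac{1+\theta}{1+K'\theta}\le\frac4K,
\]
Chebyshev's inequality gives \eqref{eq:lln} on letting $K\to\infty$.

\medskip
(a) Take for $f_n$ the indicator of a fixed tuple, and $\lambda_n=1$.

\medskip
In (b) and (c), let $\phi:(0,1]^m\to[0,1]$ be continuous with compact support, with $\phi=1$ when $m=0$. Write $\bar\phi=\E\phi(U_1,\dots,U_m)$.

\medskip
(b) For $0<z_1<z_2$, take
\[
f_n=\one_{\{z_1<1/(tx_0)\le z_2\}}\,\phi(s_0/s_1,\dots,s_0/s_m).
\]
We may take $M_n=O(n/t)$ and, by Lemma \ref{lem:count} for planted trees, $\lambda_n=O(t/n)$. By Lemma \ref{lem:chain}(b), $n\E f_n/t\to(z_2-z_1)\bar\phi$. So \eqref{eq:lln} gives convergence for these test functions. The expected mass of $\{z\le z_1\}$ is $O(z_1)+o(1)$. The case $m=0$ therefore gives convergence of the total mass on $\{z\le L\}$, and weak convergence of the finite-dimensional marginals follows. By Lemma \ref{lem:chain}(b) and (c), the integral of $\sum_{j>m}u_j$ over $\{z\le L\}$ has expectation $O(2^{-m})$, uniformly in $n$. This gives convergence on $(0,L]\times\ell^1$.

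\medskip
(c) For $z>0$, take
\[
f_n=\one_{\{x_1\in[b,2b),\ x_0x_1\ge\eps/z^2\}}\,\phi(s_1/s_2,\dots,s_1/s_{m+1}).
\]
We may take $M_n=O(bn)$ and, by Lemma \ref{lem:count}, $\lambda_n=O(1/(n\sqrt\eps))$. For $bn\le l<2bn$, put $k_l=\lceil\eps n^2/(z^2l)\rceil$. Then $k_l\to\infty$ and $k_l/l\to0$, uniformly in $l$. Since $h(k)/(2k)=h(k)-h(k+1)$,
\[
\sum_{k_l\le k<l}\nu(l,k)=\frac{h(k_l)}{h(l)}-1\sim\frac{zl}{n\sqrt\eps}.
\]
By \eqref{eq:reverse}, Lemma \ref{lem:chain}(b) and $\mu(l)\sim1/(2l^2)$, we get $\sqrt\eps\,n\E f_n\to\frac{\log2}2z\bar\phi$. With probability tending to $1$, no child of $1$ or $2$ has $x_1<2b$. We conclude as in (b).

\medskip
(d) Let $D_a$ be the number of children of the root of $P_l$ with size at least $a$. For $q=2$, the expression \eqref{eq:crp} is at most $l\,h(k_1)h(k_2)/(k_1k_2)$, and it is asymptotic to this when $k_1+k_2=o(l)$. Moreover, $\sum_{k\ge a}h(k)/k=2h(a)$ and $\E D_a\le h(a)/h(l)$. For positive integers $a,a'=o(l)$, it follows that
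\[
\E[D_aD_{a'}]\sim4l\,h(a)h(a').
\]
Expanding the square gives $\E(D_a/h(a)-D_1)^2=o(l)$. Apply this to the subtree of $j$, conditionally on its size $l=s_0(j)$, with $a=\lceil n\eps\rceil$. The ratio $l/n$ has a positive limit, $D_1/\sqrt n\to\xi_j$, and $h(a)\sim(\pi n\eps)^{-1/2}$. The claim follows. \qed

\subsection{Proofs of the lemmas on the posterior}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
Let $1$ and $2$ be present at time $0$, and let each $v\ge3$ arrive a time $E'_v/s_0(v)$ after its parent. At any moment, the total arrival rate equals the number of missing vertices. By (P2), the arrival order has the law of $\so$. The sorted arrival times are distributed as the order statistics of $n-2$ standard exponentials.

Hence $X_v=X_{(\so(v)-2)}$ for $v\ge3$, where $X_{(1)}<\dots<X_{(n-2)}$ are uniform order statistics. The first claim follows from the Glivenko--Cantelli theorem.

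For the second, the sum $\sum_ju_j(v)E'_{v_j}$ is tight in $(0,\infty)$, and it differs from $s_0X_v$ by $o(1)$ in probability. Thus $nX_v\to\infty$, and so $\so(v)\to\infty$. Write the order statistics as ratios of partial sums of exponentials. The strong law then gives $\sup_{r\ge r_0}|nX_{(r)}/r-1|\to0$ in probability as $r_0,n\to\infty$. Therefore $\so(v)/(nX_v)\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:early}]
Apply (P1) along the ancestors of $v$ for as long as $x_j\le1/4$. This gives $p_v(1)\le\prod_{j=0}^2\min(1,4x_j)$. If $x_0\le1/4$, (P1) also shows that the sum of $p_u(1)$ over each generation below $v$ is at most a third of the sum over the preceding generation. This proves the first claim, which is trivial when $x_0>1/4$.

For the second claim we may assume $t\le n/2$, since otherwise all $tx_j>1/2$. Let $m$ be the number of $j\in\{0,1,2\}$ with $tx_j<1$; we may assume $m\ge1$. Suppose that the first vertex lies outside the subtree of $v_{j-1}$, where $1\le j\le m$. Then $v_{j-1},\dots,v_0$ arrive in this order. By (P2), each choice of their arrival times in $[1,t]$ has conditional probability at most $\prod_{i<j}2x_i$.

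Split according to the least $j<m$ for which the first vertex lies in the subtree of $v_j$, taking $j=m$ if there is none. The first claim, applied to $v_j$, gives
\[
\PP_T\{\ts(v)\le t\}\le C\sum_{j=0}^m\ \prod_{j\le i<m}x_i\prod_{i<j}2tx_i\le C\prod_{i<m}tx_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Summing the second count of Lemma \ref{lem:count} over powers of two $a\le\eta$ and $b\in[a,1]$ gives $\E\sum_{v:\,x_0\le\eta}x_0x_1\le C\sqrt\eta$. With Lemma \ref{lem:early} and the probability bound of Lemma \ref{lem:count}, we obtain
\begin{equation}\label{eq:tight}
\E\sum_{v>K}\PP_T\{\ts(v)\le t\}\le Ct^2\sqrt\eta+Ct\eta^{-8}K^{-7}.
\end{equation}
For fixed $t$, the left side therefore tends to $0$ as $K\to\infty$, uniformly in $n$.

Each $x_0(v)$ is governed by a P\'olya urn and converges almost surely to a limit in $(0,1)$. By (P1), all ratios $p_v(1)/p_u(1)$ converge to positive finite limits. For $v\le K$, the convergent quantity $p_v(1)/\sum_{u\le K}p_u(1)$ differs from $p_v(1)$ by at most $\sum_{u>K}p_u(1)$. By \eqref{eq:tight}, each $p_v(1)$ converges in probability. The limits sum to $1$, so they are all positive.

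By (P2), the probability that $\ts$ begins with any fixed finite sequence of vertices converges as well. By \eqref{eq:tight}, the initial sequences of length $i$ that leave $[K]$ are uniformly negligible. Hence $p_v(i)$ converges in probability.
\end{proof}

\end{document}
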